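# A Uniform Bound on the Number of Support Changes in Iterative Hard Thresholding

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Blumensath and Davies analysed two thresholding algorithms, one for the $L_0$ regularised problem and one for the $M$-sparse problem. Their convergence theorems assume $\|\Phi\|_2<1$ and rest on the support of the iterates changing only finitely often. We show that the number of changes is bounded by a constant that depends on the dictionary alone. This holds for both algorithms and every finite dictionary with $\|\Phi\|_2\le1$, uniformly in the signal, the threshold, the sparsity level and the starting point. No spark, boundedness or non-degeneracy assumption is needed. Every run therefore consists of a bounded number of Landweber stages and converges linearly to a local minimum. For the regularised algorithm in Hilbert space we also give an explicit, dimension-free bound, polynomial in the sparsity of the iterates and in two conditioning parameters. Examples show that the constant $1$ cannot be raised, that exponentially many changes can occur, and that the $M$-sparse convergence theorem fails in infinite dimensions.

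*Keywords and Phrases.* Sparse approximation, hard thresholding, support identification, piecewise quadratic functions.

## 1. Introduction

Sparse approximation seeks a vector $y$ with few non-zero entries such that $\Phi y$ is close to a given signal $x$. Thresholding algorithms combine two tasks: they choose a set of columns of the dictionary $\Phi$, and they fit coefficients on that set. The second task is linear. This paper asks how often the first can interrupt it.

### 1.1 Dictionary Properties and Notation

All spaces are real, and $\|\cdot\|$ is the Euclidean or the operator norm. The projection onto a set of coordinates $S$ is $P_S$, and $\Phi_S$ is the corresponding sub-dictionary. For a finite dictionary $\Phi\ne0$, let $\sigma$ be the least non-zero singular value of any $\Phi_S$. We write
$$B=I-\Phi^T\Phi,\qquad b=\Phi^Tx .$$

We use the following classical *zero count* [11, Part V]. A function $\sum_j p_j(t)\theta_j^{\,t}$, with $\theta_j>0$ and real polynomials $p_j$ satisfying $\sum_j(1+\deg p_j)\le r$, either vanishes identically or has at most $r-1$ real zeros.

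### 1.2 Problem Formulation

The $L_0$ regularised problem is to minimise
$$\mathcal C(y)=\|x-\Phi y\|^2+\lambda\|y\|_0$$
with $\lambda>0$. In the $M$-sparse problem we set $\lambda=0$ and require $\|y\|_0\le M$. Both algorithms of [4] have the form
$$z^n=By^n+b,\qquad y^{n+1}=P_{S_n}z^n. \tag{1.1}$$
The *hard-thresholding algorithm* takes $S_n=\{i:|z_i^n|>\sqrt\lambda\}$. The *$M$-sparse algorithm* takes $M$ indices at which $|z_i^n|$ is largest. Its ties may be broken arbitrarily if $\|\Phi\|<1$, and are broken in favour of smaller indices if $\|\Phi\|=1$. A *support change* is a time $n$ with $\operatorname{supp}y^{n+1}\ne\operatorname{supp}y^n$.

Theorems 3 and 4 of [4] state that these algorithms converge to local minima when $\|\Phi\|<1$. For hard thresholding, the closest later result is due to Lu [10, Theorem 3.4]. In our notation his bound on the number of support changes is
$$\frac{\mathcal C(y^0)-\lim_n\mathcal C(y^n)}{(1-\|\Phi\|^2)\lambda}.$$
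For a fixed dictionary this is unbounded as the signal grows, the threshold shrinks or the starting point moves away.

For the $M$-sparse algorithm, the argument in [4] uses a positive lower bound on the $M$-th largest coefficient. No such bound exists if the limit has fewer than $M$ non-zero entries. Beck and Eldar [3] prove convergence when any $M$ columns are independent. Cartis and Thompson [5] allow a restricted norm condition, again under an independence assumption. Attouch, Bolte and Svaiter [2] prove that bounded runs converge. Alcantara and Lee [1, Theorem 2.1] show that a convergent run eventually stays in the union of the $M$-dimensional coordinate subspaces containing its limit. This singles out one subspace only if the limit has $M$ non-zero entries. Deng and Mazumder [6] likewise observe, for a related method, that their convergence argument does not give stabilisation of the support in the remaining case. We know of no earlier proof that the number of changes is finite in that case.

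### 1.3 Paper Overview

Section 2 treats both algorithms for finite dictionaries with $\|\Phi\|\le1$.

- We bound the number of support changes in terms of $\Phi$ alone.
- We deduce convergence to a local minimum without further assumptions.
- We bound the length of the whole run and the number of large steps.

Section 3 treats hard thresholding in Hilbert space.

- We show that every sparse run is soon tracked by a single linear orbit.
- We deduce an explicit polynomial bound on the number of support changes.

Section 4 gives examples that delimit these results. Sections 2 and 3 each open with a digest, and the longer proofs are in the appendices.

## 2. A Uniform Bound for Both Algorithms

### 2.1 Digest: Boundedly Many Landweber Stages

Fix a finite dictionary with $\|\Phi\|\le1$. There is a number $\nu(\Phi)$ such that every run of (1.1) splits into at most $\nu(\Phi)$ stages, each of which is a Landweber iteration on a fixed set of columns. The last stage converges linearly to a local minimum.

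This bounds the number of changes. The time of the last change has no such bound, as one sees by taking $\Phi=1/2$, $x=0$, $\lambda=1$ and $y^0$ large.

### 2.2 Transfer to a Maximum of Quadratics

Let $A_1,\dots,A_K$ be symmetric matrices with $0\preceq A_i\preceq I$, and let
$$q_i(u)=\tfrac12\langle A_iu,u\rangle+\langle a_i,u\rangle+c_i,\qquad a_i\in\operatorname{range}(I-A_i).$$
A *run* is a finite or infinite sequence satisfying
$$i_n\in\arg\max_i q_i(u^n),\qquad u^{n+1}=A_{i_n}u^n+a_{i_n}. \tag{2.1}$$
This is gradient descent with unit step on $\min_i\big(\frac12\|u\|^2-q_i(u)\big)$. It is an instance of the difference-of-convex algorithm [12].

An interval $J$ of times is *steady* if, for all $m,n\in J$, the index $i_m$ maximises $q_i(u^n)$ and $u^{n+1}=A_{i_m}u^n+a_{i_m}$.

**Theorem 1.** *The times of every run of (2.1) can be partitioned into at most $\nu$ steady intervals, where $\nu$ depends only on $A_1,\dots,A_K$.*

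The proof is in appendix A. It uses two potentials. When the state is large compared with the affine terms, a Rayleigh quotient increases, as in the truncated power method [14]. Otherwise a geometrically weighted energy increases. Up to controlled errors, each gains a fixed amount whenever all $K$ pieces have been used.

To apply the theorem to (1.1), put $L=B^{1/2}$, $u^n=Ly^n$ and
$$q_S(u)=\tfrac12\|P_S(Lu+b)\|^2-\tfrac12\lambda|S|.$$
Here $S$ ranges over all sets of columns for hard thresholding, and over sets of size $M$ for the $M$-sparse algorithm. Then $S_n$ maximises $q_S(u^n)$, and (2.1) holds with
$$A_S=LP_SL,\qquad a_S=LP_Sb.$$
A least squares solution $y_S$ on $S$ satisfies $y_S=P_S(By_S+b)$. Hence $a_S=(I-A_S)Ly_S$, as required. The matrices $A_S$ depend only on $\Phi$.

### 2.3 Support Changes and Convergence

**Theorem 2.** *Let $\Phi$ have $N<\infty$ columns and $\|\Phi\|\le1$. There is a number $\nu(\Phi)$ such that the following hold for both algorithms and all $x,\lambda,M,y^0$.*

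1. *The times split into at most $\nu(\Phi)$ intervals, on each of which $y^{n+1}=P_Sz^n$ for a fixed set $S$.*
2. *There are at most $\nu(\Phi)$ support changes.*
3. *The iterates converge to a local minimum of the corresponding problem.*

*Proof.* Apply theorem 1, taking the largest constant over the $N+1$ possible families of sets. Let $J$ be a steady interval with first time $n_0$, and put $S=S_{n_0}$.

For hard thresholding, and for the $M$-sparse algorithm with $\|\Phi\|=1$, the set $S_n$ is the first maximiser in a fixed ordering. This ordering refines cardinality in the first case and is lexicographic in the second. Steadiness then forces $S_n=S$ on $J$. In the remaining case $L$ is invertible, and steadiness gives $Ly^{n+1}=LP_Sz^n$. This proves part 1.

For $n\in J$ we have
$$y^{n+1}=y_S+(P_SBP_S)^{n-n_0}(y^{n_0+1}-y_S).$$
For $n>n_0$, each coordinate is thus a sum of at most $N+1$ exponentials with positive bases. By the zero count it vanishes identically or at most $N$ times. So $J$ contains at most $2N^2+2$ support changes. Enlarging $\nu(\Phi)$ gives part 2.

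On the last interval the same formula shows that $y^n$ converges to a least squares solution $y^\star$ on $S$. In the regularised problem, a small perturbation of $y^\star$ either keeps its support, and so cannot lower the residual, or pays at least $\lambda$. In the $M$-sparse problem with $\|y^\star\|_0=M$, all nearby feasible points have the same support. In both cases $y^\star$ is a local minimum.

Finally, suppose $\|y^\star\|_0<M$ in the $M$-sparse problem. By continuity, $S$ carries $M$ largest entries of $z^\star=y^\star+\Phi^T(x-\Phi y^\star)$. One of these is zero, so $z^\star=y^\star$. The gradient vanishes and $y^\star$ is a global minimum. □

### 2.4 Speed of Convergence

The asymptotic rate is at most $1-\sigma^2$. Theorem 2 also controls the transient.

**Corollary 1.** *In theorem 2, let $\Phi\neq0$, let $y^0$ be feasible and put $R_0=\mathcal C(y^0)^{1/2}$. Then*
$$\sum_{n\ge0}\|y^{n+1}-y^n\|\le\nu(\Phi)(3+\sigma^{-2})R_0 .$$
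*For $0<\epsilon<1$, at most $\nu(\Phi)\big(2+\sigma^{-2}\ln(1/\epsilon)\big)$ steps are longer than $\epsilon R_0$.*

*Proof.* Let $d^n=y^{n+1}-y^n$. As in [4], $y^{n+1}$ minimises $\mathcal C(y)+\|L(y-y^n)\|^2$ over feasible $y$. Therefore $\|Ld^n\|$ and all residual norms are at most $R_0$, and
$$\|d^n\|^2=\|Ld^n\|^2+\|\Phi d^n\|^2\le5R_0^2.$$
On an interval from part 1 with first time $n_0$, the later steps are
$$d^{n_0+1+k}=(I-\Phi_S^T\Phi_S)^k\Phi_S^T(x-\Phi y^{n_0+1}).$$
Their norms are at most $(1-\sigma^2)^kR_0$. Sum over the intervals. □

## 3. A Polynomial Bound for the $L_0$ Regularised Problem

### 3.1 Digest: a Dimension-Free Count

The constant in theorem 2 is not explicit. For hard thresholding we now give an explicit bound, which also covers infinitely many columns. The signal, the threshold and the starting point enter only through the largest support size $s$ along the run. This size is finite whenever $y^0$ is finitely supported, since the cost does not increase. If $\Phi$ has $N$ independent columns, one may take $s=N$ for all runs.

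Throughout this section, $\Phi$ maps $\mathbb R^N$ or $\ell^2$ into a Hilbert space. We assume, for some $s\ge1$ and $\alpha,\beta>0$, that
$$\|y^n\|_0\le s\ \text{ for all }n,\qquad \|\Phi\|^2\le1-\beta,\qquad \|\Phi v\|^2\ge\alpha\|v\|^2\ \text{ if }\|v\|_0\le4s. \tag{3.1}$$
No relation between $\alpha$, $\beta$ and $s$ is required. Put $\Lambda=\ln\big(4s/(\alpha\beta)\big)$. Here and in appendices B to E, $C$ denotes absolute constants.

### 3.2 Tracking by a Linear Orbit

Scale the problem so that $\lambda=1$. By [4, Theorem 3] the run has a limit $y^\star$, which is $s$-sparse. The discarded parts $w^n=z^n-y^{n+1}$ and their limit $w^\star$ have entries bounded by $1$. The $2s$-sparse vectors $v^n=y^n-y^\star$ satisfy
$$v^{n+1}=Bv^n-w^n+w^\star. \tag{3.2}$$
The difficulty is that $v^0$ may be arbitrarily large. The first lemma is insensitive to its size.

**Lemma 1.** *Let $\beta I\preceq B\preceq I$ act on a finite-dimensional space. Let $\ell^j=B^j\ell^0$, with $\ell^0,\dots,\ell^{k-1}$ independent, and let $W\ge k$ and $J\ge1$ be integers. There is $n\le(J-1)W$ such that, for every $k$-element set $H\subseteq\{n,\dots,n+W-1\}$, the space $E_H=\operatorname{span}\{\ell^j:j\in H\}$ has dimension $k$ and*
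$$\|P_{E_H}-P_E\|^2\le\frac{2Wk\ln(1/\beta)}J,\qquad E=\operatorname{span}\{\ell^n,\dots,\ell^{n+k-1}\}.$$

The proof is in appendix B. Combined with sparsity, it shows that the large coordinates cannot keep moving.

**Lemma 2.** *Let $\beta I\preceq B\preceq I$ and $m\ge2$. Let $v^0,v^1,\dots$ be $m$-sparse with $\|v^{n+1}-Bv^n\|_\infty\le2$. There are $n_0\le Cm^7\ln(2m/\beta)$ and $\Gamma\subseteq\operatorname{supp}v^{n_0}$ such that*
$$\|v^n-P_\Gamma v^n\|\le\exp\big(Cm^2\ln(2m/\beta)\big)\qquad(n_0\le n\le n_0+m).$$

The proof is in appendix C. Apply this lemma to (3.2) with $m=2s$, and define for $n\ge n_0$
$$p^n=(P_\Gamma BP_\Gamma)^{n-n_0}P_\Gamma v^{n_0},\qquad e^n=v^n-p^n,\qquad f^n=Bp^n-p^{n+1}.$$
Then
$$e^{n+1}=Be^n+f^n-w^n+w^\star. \tag{3.3}$$

**Lemma 3.** *There is $n_1>n_0$ with $n_1\le C(s^7+s^2/\alpha)\Lambda$ such that*
$$\sum_{n\ge n_1}\|f^n\|_\infty\le1,\qquad \|e^n\|\le5\sqrt s/\alpha\quad(n\ge n_1).$$

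The proof is in appendix D. The orbit $p^n$ may still be arbitrarily large at time $n_1$, but each of its coordinates turns only a bounded number of times.

### 3.3 The Number of Support Changes

**Theorem 3.** *Under (3.1), the hard-thresholding algorithm makes at most*
$$C\left[\Big(s^7+\frac{s^2}\alpha\Big)\ln\frac{4s}{\alpha\beta}+\frac1\beta\Big(\frac{s^{5/2}}\alpha+\frac s{\alpha^2}\Big)\right]$$
*support changes, where $C$ is an absolute constant.*

The proof is in appendix E. We have not optimised the exponents.

## 4. Examples

### 4.1 The Norm Condition

Let $0<\eta<1$. With $\Phi=x=\sqrt{1+\eta}$ and $\lambda=1$, hard thresholding cycles between $0$ and $1+\eta$. With $\Phi=\sqrt{1+\eta}\,I_2$, $b=(1,1)$ and $M=1$, the $M$-sparse algorithm cycles between $(1,0)$ and $(0,1)$. So the constant $1$ in theorem 2 cannot be raised. For $\eta=0$, the second example shows that a tie rule is needed when $\|\Phi\|=1$.

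### 4.2 Exponentially Many Changes

**Proposition 1.** *For each $N\ge2$ there is an invertible $N\times N$ matrix with $\|\Phi\|<1$ for which some hard-thresholding run visits $2^{N-1}$ different supports.*

*Proof.* We adapt the analogue-to-digital converter of Tank and Hopfield [13]. Use coordinates $0,\dots,m$ with $m=N-1$. Choose $\eta\in(0,1)$ so small that $r_n=(1-\eta)^n$ spends at least $m$ consecutive steps in the middle half of each dyadic subinterval of $[0,1]$ of length $2^{-m}$. Define a symmetric $B$ and a vector $b$ by $B_{00}=1-\eta$, $b_0=2\eta$ and, for $i\ge1$,
$$B_{ii}=\epsilon^{3i+1},\quad B_{i0}=\epsilon^{3i},\quad B_{ij}=-2^{-j}\epsilon^{3i}\ \ (1\le j<i),\quad b_i=1-\epsilon^{3i}(2+2^{-i}).$$
After $B$ is scaled to have unit diagonal, its off-diagonal entries are $O(\epsilon^{1/2})$. Also $\|B\|\to1-\eta$ as $\epsilon\to0$. Thus $0\prec B\prec I$ for small $\epsilon$.

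Take $\Phi=(I-B)^{1/2}$, $x=\Phi^{-1}b$, $\lambda=1$ and $y^0=(3,0,\dots,0)$. Let $\chi_j^n$ indicate whether $y_j^n\ne0$. Over any fixed number of steps, $y_0^n=2+r_n+O(\epsilon)$ and
$$z_i^n=1+\epsilon^{3i}\Big(r_n-\sum_{1\le j<i}2^{-j}\chi_j^n-2^{-i}+O(\epsilon)\Big)\qquad(i\ge1).$$
Take $\epsilon$ small. By induction, after $i$ steps in one of the middle halves, $\chi_1,\dots,\chi_i$ are the first $i$ binary digits of $r_n$. All $2^m$ patterns therefore occur. □

So no bound polynomial in $N$ alone is possible, and theorem 3 needs some dependence on conditioning.

### 4.3 Infinite Dictionaries

Theorem 4 of [4] is stated for coefficients in a Hilbert space. It does not hold if the signal space is also allowed to be infinite-dimensional.

**Proposition 2.** *There are $x\in\ell^2$ and $\Phi:\ell^2\to\ell^2$, with $\|\Phi\|\le1/3$ and all finite sets of columns independent, such that for every $M\ge2$ the $M$-sparse problem has no local minimum and no run converges in norm.*

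*Proof.* Let $x=(2^{-j})_{j\ge1}$, let $\psi_k$ be its truncation to the first $k$ entries, and let the $k$-th column be $2^{-k}\psi_k$. The squared column norms sum to at most $1/9$.

The projection of $x$ onto the span of finitely many columns is $\psi_k$, where $k$ is the largest index used. So a finitely supported vector that is a least squares solution on its own support has at most one non-zero entry. Moreover, $g=\Phi^T(x-\Phi y)\ne0$ for every finitely supported $y$, because the columns span a dense subspace and $x\neq\Phi y$. A local minimum could therefore be improved by adding one small entry, which is impossible.

Suppose $y^n\to y$. Then $y$ is $M$-sparse. Every index in its support is eventually retained, so $g$ vanishes there and $\|y\|_0\le1$. Choose $j$ with $g_j\ne0$. Since $y_j^n\to0$ and $z_j^n\to g_j$, the index $j$ is eventually discarded. The iterates then have $M\ge2$ entries of modulus at least $|g_j|/2$. This contradicts $y^n\to y$. □

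## 5. Conclusion

For a finite dictionary of norm at most one, both thresholding algorithms make a bounded number of support changes, whatever the data. This gives convergence without the usual side conditions, including the case of a limit with fewer than $M$ non-zero entries. For hard thresholding the bound is polynomial in the sparsity and the conditioning, in any dimension. We do not know whether $\nu(\Phi)$ can be bounded by a function of $N$ alone. By proposition 1, such a function would have to grow at least exponentially.

## A. Proof of theorem 1

In this appendix $C,c>0$ depend only on $A_1,\dots,A_K$. For $h\ne0$ write
$$[h]=h/\|h\|,\qquad r_i(h)=\langle A_i[h],[h]\rangle,\qquad r(h)=\max_ir_i(h)\in[0,1].$$

### A.1 Two linear estimates

**Lemma A.1.** *If $A_i^kh\ne0$, then $r_i(A_i^kh)-r_i(h)\ge c\,\|[A_i^kh]-[h]\|^2$.*

*Proof.* Let $\pi_\mu$ and $\pi'_\mu$ be the squared norms of the components of $[h]$ and $[A_i^kh]$ in the eigenspace of $\mu$. As $\pi'_\mu$ is proportional to $\mu^{2k}\pi_\mu$, every eigenvalue with $\pi'_\mu>\pi_\mu$ exceeds every eigenvalue with $\pi'_\mu<\pi_\mu$. If distinct eigenvalues differ by at least $2c$, then
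$$\sum\mu(\pi'_\mu-\pi_\mu)\ge c\sum|\pi'_\mu-\pi_\mu|\ge c\sum\Big(\sqrt{\pi'_\mu}-\sqrt{\pi_\mu}\Big)^2 .$$
The last sum equals $\|[A_i^kh]-[h]\|^2$. □

**Lemma A.2.** *Let $\Theta\subset[0,\infty)\setminus\{1\}$ be finite, and let $d^k=\sum_{\theta\in\Theta}\theta^kh_\theta$, with $0^0=1$. Then $\sum_{k<m}\|d^k\|\le C_\Theta\max_{k<m}\|d^k\|$ for all $m\ge1$.*

*Proof.* This is trivial for $m\le|\Theta|$. Otherwise, invert the Vandermonde system on the first $|\Theta|$ indices and on the last $|\Theta|$ indices. This bounds $\|h_\theta\|$ and $\theta^{m-|\Theta|}\|h_\theta\|$ by a constant times the maximum. Now sum each geometric series from its larger end. □

### A.2 Rounds and normalisation

We use induction on $K$, the case $K=1$ being trivial. Call an interval *good* if it splits into at most $C$ steady intervals. By induction, an interval in which some index is unused is good.

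A *round* is a finite interval in which all $K$ indices are used, one of them only at the last time. Rounds are good. Any interval can be cut, from the left, into successive rounds and possibly a remainder in which some index is unused. It is good if this produces at most $C$ rounds.

Replacing $u$ by $u-p$ and $q_i$ by $q_i(p+\cdot)-\langle p,\cdot\rangle$ preserves (2.1) and changes $a_i$ to $a_i-(I-A_i)p$. Choose $p$ to minimise the sum of the squared norms of these vectors. We may then assume
$$\delta^2:=\sum_i\|a_i\|^2\le\sum_i\|(A_i-I)u+a_i\|^2\quad\text{for all }u. \tag{A.1}$$
The $i$-th affine map has the fixed point $p_i=(I-A_i)^\dagger a_i$, and $\|p_i\|\le C\delta$.

Let $V$ be spanned by the vectors $v$ for which $A_1v=\dots=A_Kv=\mu v$ for some $\mu$. All the $A_i$ have the same restriction $A_V$ to $V$. Compactness of the unit sphere gives
$$\|w\|\le C\big(\|P_Vw\|+\max_i\|A_iw-\theta w\|\big)\quad\text{for all }w\text{ and }\theta\in[0,1]. \tag{A.2}$$

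Let the run start at time $0$. Put $v^n=A_V^nP_Vu^0$ and $e^n=u^n-v^n$. Then
$$e^{n+1}=A_{i_n}e^n+a_{i_n},\qquad\|P_Ve^n\|\le C\delta. \tag{A.3}$$
The inequality follows by summing a geometric series, because $P_Ve^0=0$ and each $a_i$ is orthogonal to $\ker(I-A_V)$. After terms common to all indices are removed, $i_n$ maximises
$$\tfrac12\langle A_ie^n,e^n\rangle+\langle a_i,e^n\rangle+\gamma_i(n),\qquad\gamma_i(n)=c_i-c_1+\langle a_i-a_1,v^n\rangle. \tag{A.4}$$

From now on $n\ge1$. Let $\mathcal M$ consist of $1$ and the positive eigenvalues of $A_V$. Then $\gamma(n)=\sum_{\mu\in\mathcal M}\mu^n\gamma^\mu$, where each $\gamma^\mu\in\mathbb R^K$ has first entry zero. For a number $\epsilon\in(0,1/4]$ to be chosen, define $t_n\geq0$ by
$$t_n^2=\max\Big(\delta^2/\epsilon^2,\ \max_{\mu\in\mathcal M}\mu^n\|\gamma^\mu\|_\infty\Big).$$
Thus $\delta\le\epsilon t_n$ and $\|\gamma(n)\|_\infty\le Ct_n^2$. Until $\epsilon$ is chosen, all constants are independent of it.

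### A.3 Large states

**Lemma A.3.** *There is $R\ge1$, depending only on the matrices, such that any interval on which $e^n\ne0$ and $\|e^n\|\ge Rt_n$ is good.*

*Proof.* On such an interval, (A.4) gives
$$r_{i_n}(e^n)\ge r(e^n)-C/R. \tag{A.5}$$
Consider a round $Q$ such that the time following $Q$ also lies in the interval. This excludes at most one round. Split $Q$ into at most $C$ steady intervals $[n,m)$. On one of them, with $i=i_n$ and $h=e^n-p_i$, we have
$$e^{n+k}-p_i=A_i^kh\qquad(0\le k\le m-n).$$
For large $R$ these vectors are non-zero, and $\|[A_i^kh]-[e^{n+k}]\|\le C/R$.

Let $\eta$ be the sum of $r_i(A_i^{m-n}h)-r_i(h)$ over the steady intervals. By (A.5), $r(e^n)$ increases across $Q$ by at least $\eta-C/R$.

By lemma A.1, $r_i(A_i^kh)$ is non-decreasing in $k$, and $\|[A_i^kh]-[h]\|\le C\sqrt\eta$. Put $\omega=\sqrt\eta+1/R$. All directions $[e^n]$ in $Q$, and the one following $Q$, are therefore within $C\omega$ of the first direction $w$.

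For each $i$, choose $n\in Q$ with $i_n=i$. Dividing the recursion in (A.3) by $\|e^n\|$ gives
$$\|A_iw-\theta w\|\le C\omega,\qquad\theta=\|e^{n+1}\|/\|e^n\|\le2.$$
Taking the inner product with $w$ and using (A.5), we find $|\theta-r(w)|\le C\omega$. Hence $\|A_iw-r(w)w\|\le C\omega$ for every $i$. Also $\|P_Vw\|\le C/R$, so (A.2) yields $\omega\ge c$.

For large $R$, each of these successive rounds thus increases $r$ by a fixed positive amount. Since $0\le r\le1$, there are at most $C$ of them. □

Fix this $R$. Either $t_n=0$ for all $n$ or $t_n>0$ for all $n$. In the first case $\delta=0$ and $\gamma=0$. Lemma A.3 then covers the times before $e^n$ first vanishes, and the remaining times form a steady interval. We may therefore assume $t_n>0$.

### A.4 States at the scale $t_n$

Call an interval *regular* if one of the following holds throughout it.

- **(a)** $t_n=\delta/\epsilon$. In this case put $\rho=1$.
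- **(b)** For one $\mu$, we have $t_n^2=\mu^n\|\gamma^\mu\|_\infty$ and $\|\gamma(n)-\mu^n\gamma^\mu\|_\infty\le t_n^2/4$. In this case put $\rho=\sqrt\mu$.

The non-zero terms defining $t_n^2$ have logarithms affine in $n$. So time splits into at most $|\mathcal M|+1$ intervals, on each of which one term is largest. Suppose it is the term of $\mu$. The ratio of the term of $\mu'\ne\mu$ to it is at most $1$ and is geometric with quotient $\mu'/\mu\neq1$. This ratio is below $1/(4|\mathcal M|)$ except within $C$ steps of an endpoint. Hence the run splits into at most $C$ regular intervals and single times. The next lemma completes the proof of theorem 1.

**Lemma A.4.** *For a suitable $\epsilon$, depending only on the matrices, regular intervals are good.*

*Proof.* Put $\xi^n=e^n/t_n$. Let $n'<n''$ be any two times of the interval at which $\|\xi^n\|<R$. We show that $[n',n'')$ is cut into at most $C$ rounds. This suffices, because lemma A.3 covers the times before the first such time, and those after the last if there is one.

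Consider the convex functions
$$F_n(\xi)=\max_i\Big(\tfrac12\langle A_i\xi,\xi\rangle+\langle a_i/t_n,\xi\rangle+\gamma_i(n)/t_n^2\Big).$$
As $t_{n+1}=\rho t_n$, the vector $\rho\xi^{n+1}$ is a subgradient of $F_n$ at $\xi^n$. Therefore
$$F_n(\xi^{n+1})-\tfrac\rho2\|\xi^{n+1}\|^2\ \ge\ F_n(\xi^n)-\tfrac\rho2\|\xi^n\|^2+\tfrac\rho2\|\xi^{n+1}-\xi^n\|^2 .$$
On a regular interval, $a_i/t_n$ and $\gamma(n)/t_n^2$ are sums of at most $C$ geometric sequences bounded by $1$. Their sizes and total variations are at most $C$. Moreover, $\rho$ lies in a fixed finite set of positive numbers. Summation gives
$$D:=\sum_{n'\le n<n''}\|\xi^{n+1}-\xi^n\|^2\le C(1+X),\qquad X=\max_{n'\le n\le n''}\|\xi^n\|. \tag{A.6}$$

We may assume that there is at least one round. Merge the remainder into the last round, and call the resulting intervals *blocks*. Each block uses all indices and splits into at most $C$ steady intervals. For a block $Q$, let $\ell=\sum_{n\in Q}\|\xi^{n+1}-\xi^n\|$. On a steady interval starting at $n$ with index $i$,
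$$\xi^{n+k}=(A_i/\rho)^k(e^n-p_i)/t_n+\rho^{-k}p_i/t_n .$$
Taking differences removes the terms with base $1$. Lemma A.2 thus gives
$$\ell^2\le C\sum_{n\in Q}\|\xi^{n+1}-\xi^n\|^2. \tag{A.7}$$

For each $i$, choose $m_i\in Q$ at which index $i$ is used. Then
$$(A_i-\rho I)\xi^{m_i}+a_i/t_{m_i}=\rho(\xi^{m_i+1}-\xi^{m_i}).$$
For every $n$ in $Q$, and for the time following $Q$, it follows that
$$\|(A_i-\rho I)\xi^n+a_i/t_{m_i}\|\le2\ell. \tag{A.8}$$
Together with (A.2) and (A.3), this gives a constant $C_0\ge1$ with
$$\|\xi^n\|\le C_0(\ell+\epsilon). \tag{A.9}$$
By (A.7) and (A.9), $X\le C(1+\sqrt D)$. So (A.6) implies $D\le C$.

Now choose $\epsilon=1/(4C_0)$. We claim that $\ell\ge c$ for every block.

In case (a), combining (A.8) with (A.1) at $u=e^n$ gives $\ell\ge\epsilon/(2\sqrt K)$.

In case (b), since $\gamma_1^\mu=0$, there are $i,j$ with $\gamma_i^\mu-\gamma_j^\mu=\|\gamma^\mu\|_\infty$. Then $\gamma_i(n)-\gamma_j(n)\ge t_n^2/2$ throughout. At a time when $j$ is used, (A.4) forces
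$$\tfrac12\le\tfrac12\|\xi^n\|^2+2\epsilon\|\xi^n\|.$$
So $\|\xi^n\|\ge1/2$, and (A.9) gives $\ell\ge1/(4C_0)$.

By (A.7), each block contributes at least $c$ to $D\le C$. There are at most $C$ blocks. □

## B. Proof of lemma 1

We use the FKG inequality [7]. It states that increasing functions on a finite distributive lattice are non-negatively correlated under any probability satisfying
$$\mathbb P(X\vee X')\,\mathbb P(X\wedge X')\ge\mathbb P(X)\,\mathbb P(X').$$
That Vandermonde weights have this property is familiar from multivariate total positivity [8].

Write $\ell^0=\sum_jc_jh_j$, where $c_j>0$ and the $h_j$ are orthonormal eigenvectors with distinct eigenvalues $t_1<t_2<\cdots$. For $X=(j_1<\dots<j_k)$ put
$$c_X=\prod_ac_{j_a},\qquad\pi(X)=\prod_at_{j_a},\qquad\Delta(X)=\prod_{a<a'}(t_{j_{a'}}-t_{j_a}).$$
The function $g(\theta)=\ln\sum_Xc_X^2\Delta(X)^2\pi(X)^\theta$ is convex, and $k\ln\beta\le g'\le0$. So some $n\in\{0,W,\dots,(J-1)W\}$ satisfies
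$$g'(2n+2W)-g'(2n)\le k\ln(1/\beta)/J. \tag{B.1}$$

The coordinate of $\bigwedge_{j\in H}\ell^j$ indexed by $X$ is $c_X\Delta(X)\pi(X)^nF(X)$, where $F$ is a Schur polynomial in $t_{j_1},\dots,t_{j_k}$. This polynomial is non-zero, has non-negative coefficients, and has degree at most $W$ in each variable [9, Chapter I]. Thus $\dim E_H=k$, and both $F$ and $G=\pi^W/F$ are positive and increasing. For $H=\{n,\dots,n+k-1\}$ we have $F=1$.

Order the tuples $X$ coordinatewise, and give them probabilities proportional to $c_X^2\Delta^2\pi^{2n}$. The lattice condition holds with equality for $c_X$ and $\pi$. It holds for each factor of $\Delta$ because
$$(u'-t)(u-t')\ge(u-t)(u'-t')\qquad(t\le t'<u'\le u).$$
The FKG and Hölder inequalities give
$$\mathbb EF^2\,\mathbb EG^2\le\mathbb E\pi^{2W},\qquad(\mathbb E\pi^{2W/3})^3\le(\mathbb EF)^2\,\mathbb EG^2 .$$
By convexity of $g$,
$$\frac{(\mathbb EF)^2}{\mathbb EF^2}\ge\frac{(\mathbb E\pi^{2W/3})^3}{\mathbb E\pi^{2W}}\ge\exp\big(-2W[g'(2n+2W)-g'(2n)]\big).$$
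The left side is the squared cosine of the angle between the two exterior products. It equals the product of the squared cosines of the principal angles between $E_H$ and $E$. The sine of the largest principal angle is $\|P_{E_H}-P_E\|$. The lemma follows from (B.1) and $1-e^{-t}\le t$. □

## C. Proof of lemma 2

We first record Newton's interpolation formula. For nodes $\theta_1,\dots,\theta_r\in[0,1]$ and $N_l(t)=\prod_{a\le l}(t-\theta_a)$,
$$t^j=\sum_{l<r}h_{j-l}(\theta_1,\dots,\theta_{l+1})N_l(t)+h_{j-r}(\theta_1,\dots,\theta_r,t)N_r(t). \tag{C.1}$$
Here $h_d$ is the complete symmetric polynomial of degree $d$, taken to be zero for $d<0$. With $l+1$ arguments in $[0,\vartheta]$, we have $0\le h_{j-l}\le\binom jl\vartheta^{j-l}$. The absolute values of the coefficients of $N_l$ sum to at most $2^l$.

Set
$$k=m+1,\quad W=k^2,\quad J=\lceil32Wk^3\ln(2/\beta)\rceil,\quad j_1=(2mW^2+1)(m+2),\quad T=JW+j_1.$$
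Then $T\le Cm^7\ln(2m/\beta)$. Restrict all vectors, and compress $B$, to the union of the supports of $v^0,\dots,v^T$. With $\ell^n=B^nv^0$ we have
$$\|v^n-\ell^n\|\le Y:=2T\sqrt{m(T+1)}\qquad(n\le T).$$

**Step 1: an approximate recurrence.** We claim that $\|q(B)\ell^n\|\le4k^2Y$ for some $n\le(J-1)W$ and some polynomial $q$ of degree below $W$ whose coefficient vector has norm $1$.

Suppose not. Then $\ell^0,\dots,\ell^{k-1}$ are independent. Lemma 1 gives a window $\{n,\dots,n+W-1\}$ in which $\|P_{E_H}-P_E\|\le1/(4k)$ for every $H$. A unit vector of $E_H$ is a combination of the $\ell^j$, $j\in H$, with coefficient norm below $1/(4k^2Y)$. It lies within $1/(4k)$ of the same combination of the $v^j$.

Let $\delta_i$ be the $i$-th coordinate vector. If $v_i^j=0$ at $k$ times of the window, take these times as $H$. Then $\|P_{E_H}\delta_i\|\le1/(4k)$, and so $\|P_E\delta_i\|\le1/(2k)$. We now estimate the trace $k=\sum_i\|P_E\delta_i\|^2$.

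- The coordinates that vanish fewer than $k$ times number at most $mW/(W-m)<m+1$. They contribute at most $m$.
- The other coordinates in the supports of $v^n,\dots,v^{n+k-1}$ contribute at most $km/(4k^2)<1/4$.
- Outside those supports, every unit vector of $E$ has norm at most $1/(4k)$. Summing over an orthonormal basis of $E$, these coordinates contribute at most $1/(16k)$.

The total is less than $m+1=k$. This contradiction proves the claim.

**Step 2: real roots.** Write $q(t)=a\prod(t-\zeta)$, so that $1\le|a|\prod(1+|\zeta|)$. Let $\theta$ be the point of $[\beta,1]$ nearest to $\zeta$. For $t\in[\beta,1]$ we have $|t-\theta|\le\min(1,|t-\zeta|)$, and hence
$$(1+|\zeta|)\,|t-\theta|\le3|t-\zeta|.$$
Take these points as nodes, and add copies of $1$ until there are $W$ nodes. Then $|N_W|\le3^W|q|$ on $[\beta,1]$, so $\|N_W(B)\ell^n\|\le3^W4k^2Y$.

**Step 3: a window with fixed large coordinates.** Let $g^j$ be the first sum in (C.1), with $r=W$, evaluated at $B$ and applied to $\ell^n$. Then
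$$\|v^{n+j}-g^j\|\le Z:=Y+(3j_1)^W4k^2Y\qquad(0\le j\le j_1),$$
and $\ln Z\le Cm^2\ln(2m/\beta)$.

If $i$ lies outside the supports of $v^n,\dots,v^{n+W-1}$, then $|\ell_i^{n+j}|\le Y$ for $j<W$. Hence $|g_i^j|\le(2j_1)^WY\le Z$ for all $j\le j_1$.

At most $mW$ coordinates remain. Each sequence $j\mapsto g_i^j$ is a linear functional of $t^j\bmod N_W$, so it satisfies the recurrence with characteristic polynomial $N_W$. It therefore extends to an exponential polynomial in real $j$. By the zero count, each of $g_i^j\pm Z$ vanishes identically or has at most $W$ zeros.

There are at most $2mW^2$ isolated zeros in all. So $[0,j_1]$ contains $m+1$ consecutive integers on which $\Gamma=\{i:|g_i^j|>Z\}$ is constant. At these times $v_i^{n+j}\ne0$ for $i\in\Gamma$, and $|v_i^{n+j}|\le2Z$ for $i\notin\Gamma$. Thus $\|v^{n+j}-P_\Gamma v^{n+j}\|\le2\sqrt m\,Z$. □

## D. Proof of lemma 3

Let $m=2s$. We have $P_\Gamma e^{n_0}=0$ and $P_\Gamma f^n=0$, while $e^n=v^n$ off $\Gamma$. By (3.3),
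$$\|P_\Gamma e^{n+1}\|\le\|P_\Gamma e^n\|+\|v^n-P_\Gamma v^n\|+2\sqrt m .$$
Lemma 2 therefore gives $\|e^n\|\le\exp(Cs^2\Lambda)$ for $n_0\le n\le n_0+m$. By (3.3) again, $\|f^n\|_\infty\le\exp(Cs^2\Lambda)$ for $n_0\le n<n_0+m$.

The compression of $B$ to $\Gamma$ has at most $m$ eigenvalues, all in $[\beta,1-\alpha]$. Use them as nodes in (C.1). The remainder vanishes at this compression, and $f^n$ is a fixed linear image of $p^n$. For $j\ge m$ we obtain
$$\|f^{n_0+j}\|_\infty\le(2j)^m(1-\alpha)^{j-m}\exp(Cs^2\Lambda).$$
Since $(2j)^m\exp(-\alpha j/2)\le(4m/\alpha)^m$, it follows that
$$\|f^{n_0+j}\|_\infty\le\exp(Cs^2\Lambda-\alpha j/2)\qquad(j\ge0).$$

Both $e^n$ and $e^{n+1}$ are supported in the union of the supports of $y^n$, $y^{n+1}$, $y^{n_0}$ and $y^\star$. This union has at most $4s$ elements. Restricting (3.3) to it and using (3.1) gives
$$\|e^{n+1}\|\le(1-\alpha)\|e^n\|+2\sqrt s\,(2+\|f^n\|_\infty).$$
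Hence
$$\|e^{n_0+j}\|\le\exp(Cs^2\Lambda-\alpha j/2)+4\sqrt s/\alpha.$$
Take $n_1=n_0+\lceil C's^2\Lambda/\alpha\rceil$ with $C'$ a sufficiently large absolute constant. □

## E. Proof of theorem 3

There are at most $n_1$ changes before time $n_1$. For $n\ge n_1$, put
$$E=5\sqrt s/\alpha,\qquad d^n=e^{n+1}-e^n,\qquad F(e)=\tfrac12\|\Phi e\|^2-\langle w^\star,e\rangle .$$
By (3.3), $\nabla F(e^n)=f^n-w^n-d^n$. As $\|\Phi\|^2\le1-\beta$,
$$F(e^{n+1})-F(e^n)\le\langle f^n,d^n\rangle+\sum_i\tau_i^n,\qquad\tau_i^n=-w_i^nd_i^n-\tfrac{1+\beta}2(d_i^n)^2. \tag{E.1}$$

Let $\kappa_i^n=\min(1,|p_i^{n+1}-p_i^n|)$. Recall that $|w_i^n|\le1$, and that $w_i^n=0$ when $y_i^{n+1}\ne0$. There are four cases.

- If $i$ stays in the support, then $\tau_i^n\le0$.
- If $i$ leaves, then $\tau_i^n\le1/2$.
- If $i$ enters, then $|d_i^n|\ge1-\kappa_i^n$, so $\tau_i^n\le-(1+\beta)/2+2\kappa_i^n$.
- If $i$ stays outside, then $d_i^n=p_i^n-p_i^{n+1}$, so $\tau_i^n\le\kappa_i^n$.

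The term $\kappa_i^n$ is needed only when $y_i^n=0$, and it vanishes unless $i\in\Gamma$. At such a time $|y_i^\star+p_i^n|\le E$. So $\kappa_i^n$ is at most the absolute increment of the sequence $y_i^\star+p_i^n$ clipped to $[-E-1,E+1]$. By the zero count applied to its derivative in $n$, this sequence has at most $2s$ monotone pieces. Therefore
$$\sum_{n\ge n_1}\ \sum_{i:\,y_i^n=0}\kappa_i^n\le8s^2(E+1).$$

Each $e^n$ is $3s$-sparse, so lemma 3 gives
$$|F(e^n)|\le\tfrac12E^2+\sqrt{3s}\,E,\qquad\sum_{n\ge n_1}|\langle f^n,d^n\rangle|\le2\sqrt{3s}\,E.$$

Let $U$ be the number of entries into the support during $[n_1,n_2)$. The number of exits is at most $U+s$. Summing (E.1) gives
$$\tfrac\beta2U\le\tfrac s2+E^2+4\sqrt{3s}\,E+16s^2(E+1)\le C\Big(\frac s{\alpha^2}+\frac{s^{5/2}}\alpha\Big).$$
This holds for every $n_2$. There are at most $n_1+2U+s$ support changes before time $n_2$, and the theorem follows. □
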